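# THE STEINER FORMULA FOR COMPACT SETS WITH INTEGRABLE BETTI NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Steiner formula for every compact set $A\subset\mathbb R^n$ whose intersections with balls have integrable Betti numbers. Each ball is counted with the Euler characteristic of its intersection with $A$. The integrability condition turns out to be equivalent to the integrability of the Betti numbers of the flat sections of $A$, and the coefficients of the formula are the Crofton integrals. Under the same condition we obtain the principal kinematic formula for $A$ and any convex summand of a ball. Polynomiality is also proved for an arbitrary convex body in place of the ball, under the corresponding integrability condition. As a corollary, we describe the Steiner polynomial of a compact set that is weakly convex with respect to a strictly convex body, for radii beyond its radius of weak convexity.

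## 1. Introduction

By the classical theorem of Steiner, the measure of the balls of radius $t$ that meet a convex body is a polynomial in $t$. Its coefficients, the intrinsic volumes, are the measures of the flats that meet the body. For nonconvex sets both assertions fail. But for sufficiently regular sets they are restored if every ball and every flat is counted with the Euler characteristic of its intersection with the set. We show that no regularity is needed beyond the convergence of these integrals with the Euler characteristic replaced by the sum of the Betti numbers.

By $\mathfrak B_t(x)$ we denote the closed Euclidean ball in $\mathbb R^n$ with center $x$ and radius $t$. We put $\mathfrak B_t=\mathfrak B_t(0)$, and $\kappa_k$ is the volume of the unit ball of $\mathbb R^k$. Convex compact sets are assumed to be nonempty. Such a set $C$ is a *summand* of $M$ if $C+C'=M$ for some convex compact set $C'$. A *zonoid* is a Hausdorff limit of finite sums of segments. For a compact set $X$, let $H^q(X)$ be its Čech cohomology with complex coefficients, and let

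$$b(X)=\sum_q\dim H^q(X),\qquad \chi(X)=\sum_q(-1)^q\dim H^q(X).$$

The Euler characteristic $\chi(X)$ is defined when $b(X)<\infty$.

G. E. Ivanov and M. S. Lopushanski [13] studied the intersection of an $R$-prox-regular set $A$ with a summand $C$ of a ball of radius $r<R$. They proved a theorem on separation by a sphere, deduced that $A\cap C$ depends continuously on the two sets, and extended both results to nonsymmetric quasiballs. If $r\ge R$, or if $A$ is not prox-regular, the intersection may have many components and holes, which appear and disappear as $C$ moves. Our subject is the law that they obey on average in finite dimensions.

H. Federer [6] proved the Steiner and kinematic formulas for sets with positive reach. R. Schneider [17] obtained the Steiner formula with multiplicities for finite unions of convex bodies. Kinematic formulas were proved by J. Fu [7] for subanalytic sets, by L. Bröcker and M. Kuppe [3] for tame sets, and by J. Fu, D. Pokorný, and J. Rataj [9] for sets defined by differences of convex functions. All these sets have normal cycles of finite mass. The question of how much regularity integral geometry requires is discussed in [8]. The ordinary parallel volume of a closed set, which is not a polynomial in general, is described in [11].

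For non-Euclidean balls, D. Hug and M. Santilli [12] proved the Steiner formula for uniformly convex norms of class $C^2$. T. Leinster [15] proved it for the cube and $\ell_1$-convex sets.

We make no assumption on the normals or the local structure of the set. Several of our tools have earlier origins. Integrals of the number of components of flat sections are the variations of A. G. Vitushkin (see [20]). The use of Koszul complexes to compute volumes goes back to A. G. Kouchnirenko [14]. The passage from line bundles on toric varieties to constant sheaves on polytopes comes from [16, 5]. Persistent homology of intersections with balls was used in [4] to approximate intrinsic volumes.

## 2. The Steiner and Kinematic Formulas in Euclidean Space

For a compact set $A\subset\mathbb R^n$ and $0\le k\le n$, we put

$$W_k(A)=\int b(A\cap F)\,dF,\qquad V_k(A)=\int\chi(A\cap F)\,dF.$$

Here $F$ runs over the flats of dimension $n-k$, and $V_k(A)$ is defined when $W_k(A)<\infty$. The invariant measure $dF$ is normalized so that $V_k$ is the $k$th intrinsic volume on convex bodies. In particular, $V_0(A)=\chi(A)$ and $V_n(A)=\operatorname{vol}A$.

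**Theorem 2.1** (the Steiner formula). *For a compact set $A\subset\mathbb R^n$, the following conditions are equivalent:*

(1) $\displaystyle\int_{t_0}^{t_1}\!\!\int_{\mathbb R^n}b(A\cap\mathfrak B_t(x))\,dx\,dt<\infty$ *for some* $0\le t_0<t_1$;

(2) $W_k(A)<\infty$ *for* $k=0,\dots,n$.

*If they hold, then for every $t\ge0$,*

$$\int_{\mathbb R^n}\chi(A\cap\mathfrak B_t(x))\,dx=\sum_{k=0}^n\kappa_kV_{n-k}(A)\,t^k,\tag{2.1}$$

$$\int_{\mathbb R^n}b(A\cap\mathfrak B_t(x))\,dx\le\sum_{k=0}^n\kappa_kW_{n-k}(A)\,t^k.\tag{2.2}$$

For convex sets, (2.2) is an equality.

**Theorem 2.2** (the kinematic formula). *Let a compact set $A$ satisfy the conditions of Theorem 2.1. Let $C$ be a summand of a ball, or a zonoid with nonempty interior. Then $b(A\cap(x+\vartheta C))$ is integrable over $O(n)\times\mathbb R^n$, and*

$$\int_{O(n)}\int_{\mathbb R^n}\chi(A\cap(x+\vartheta C))\,dx\,d\vartheta=\sum_{k=0}^n\frac{\kappa_k\kappa_{n-k}}{\binom nk\kappa_n}V_{n-k}(A)V_k(C),\tag{2.3}$$

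*where $d\vartheta$ is the invariant probability measure.*

**Remark 2.1.** These theorems apply to sets with infinite total absolute curvature. Consider the comb

$$\Gamma=([0,1]\times\{0\})\cup\bigcup_{i\ge1}\{1/i\}\times[0,i^{-2}]$$

and the set $A=\Gamma\times[0,1]\subset\mathbb R^3$. Almost every linear function has infinitely many strict local extrema on $A$. However, $A$ is contractible and has finite area, so $W_0$, $W_2$, and $W_3$ are finite. A generic plane section $A\cap F$ is homeomorphic to the intersection of $\Gamma$ with a strip. By the Mayer–Vietoris sequence,

$$b(A\cap F)\le1+\#\big(F\cap(\Gamma\times\{0,1\})\big).$$

Since $\Gamma$ has finite length, $W_1(A)<\infty$.

**Remark 2.2.** The integrability assertion of Theorem 2.2 fails if $C$ is only required to satisfy the same conditions as $A$. Take $C=A$ from Remark 2.1, with fins $F_i=\{1/i\}\times[0,i^{-2}]\times[0,1]$. Let $\vartheta$ be close to the map $(x_1,x_2,x_3)\mapsto(x_3,-x_2,x_1)$. For a set of $x$ of volume at least $c\min\{i^{-2},j^{-2}\}$, the set $F_i\cap(x+\vartheta F_j)$ is a segment that joins the top edges of the two fins and misses both bases. It is then a component of $A\cap(x+\vartheta A)$. But $\sum_{i,j}\min\{i^{-2},j^{-2}\}=\infty$.

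We do not know whether Theorem 2.2 holds for every convex body $C$. Unlike [6, 7, 9], it concerns only the global formula with one convex set.

## 3. The Steiner Formula with Respect to a Quasiball

Let $M\subset\mathbb R^n$ be a *bounded quasiball*, i.e., a convex compact set with $0\in\operatorname{int}M$. Neither symmetry, nor smoothness, nor strict convexity is assumed. By $\mathcal S(M)$ we denote the class of summands of the sets $RM$, $R>0$. It is closed under Minkowski sums and multiplication by nonnegative numbers.

Given a compact set $A$ and a convex compact set $C$, we put

$$\beta_q(C)=\int_{\mathbb R^n}\dim H^q(A\cap(x-C))\,dx,\qquad\beta(C)=\sum_q\beta_q(C).$$

If $\beta(C)<\infty$, we also put

$$\varphi(C)=\int_{\mathbb R^n}\chi(A\cap(x-C))\,dx.$$

**Theorem 3.1** (on polynomiality). *Let $A\subset\mathbb R^n$ be compact and $M$ be a bounded quasiball. Assume that $t\mapsto\beta(tM)$ is integrable on some nondegenerate interval. Then $b(A)<\infty$, and:*

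(1) *for every $R>0$, the functions $\beta_q$ are bounded and uniformly Hausdorff continuous on the set of summands of $RM$;*

(2) *for any $C_1,\dots,C_l\in\mathcal S(M)$, the function*

$$\varphi(t_1C_1+\dots+t_lC_l)-\chi(A)\operatorname{vol}(t_1C_1+\dots+t_lC_l)$$

*is a polynomial of degree at most $n-1$ in $t_1,\dots,t_l\ge0$.*

Let $\mu_M$ be the Minkowski function of $M$. A point $a\in A$ is *nearest* to $x$ if it minimizes $\mu_M(x-a)$ on $A$. Following [13], the set $A$ is called *weakly convex with respect to $M$* if

$$a+\frac{x-a}{\mu_M(x-a)}\notin A+\operatorname{int}M$$

whenever $x\notin A$ and $a$ is nearest to $x$.

**Corollary 3.1.** *Let a compact set $A$ be weakly convex with respect to a strictly convex bounded quasiball $M$. Then the conclusions of Theorem 3.1 hold. In particular, a single polynomial equals $\operatorname{vol}(A+tM)$ for $0\le t<1$ and equals $\int\chi(A\cap(x-tM))\,dx$ for all $t\ge0$.*

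Theorem 3.1 is proved in Sec. 5. It is used in Secs. 6 and 7 to prove Theorems 2.1 and 2.2.

## 4. Auxiliary Results

From now on $A\ne\emptyset$ is compact and $A_x(K)=A\cap(x-K)$. Let $K'\subset K$ be convex compact sets, where we also allow $K'=\emptyset$, and let $E$ be a linear subspace. We put

$$\beta_q(K,K';E)=\int_{E^\perp}\dim H^q\big(A_x(K+E),A_x(K'+E)\big)\,dx,$$

$$\rho_q(K,K';E)=\int_{E^\perp}\operatorname{rank}\big(H^q(A_x(K+E))\to H^q(A_x(K'+E))\big)\,dx.$$

We omit $K'$ if it is empty and $E$ if it is zero, and we write $0$ for $\{0\}$. Omission of $q$ means summation over $q$, and $\varphi=\sum(-1)^q\beta_q$. These quantities do not change when $K$ and $K'$ are translated together.

The exact sequence of a pair gives

$$\beta(K,K';E)+2\rho(K,K';E)=\beta(K;E)+\beta(K';E).\tag{4.1}$$

If $K'\subset K''\subset K$, the restriction map factors through the cohomology of $A_x(K'')$. Hence

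$$\max\{\beta_q(K),\beta_q(K')\}\le\beta_q(K'')+\beta(K,K').\tag{4.2}$$

We use the following standard properties of Čech cohomology of compact pairs (see [2]). It coincides with sheaf cohomology and has Mayer–Vietoris sequences for closed covers. For pairs in $\mathbb R^n$ it vanishes in degrees above $n$, and it is the direct limit of the cohomology of compact neighborhoods. Finally, a continuous surjection of compact spaces with acyclic fibers induces an isomorphism (the Vietoris–Begle theorem). By $\mathbb C_X$ we denote the constant sheaf on a closed set $X$, extended by zero.

**Remark 4.1.** Let compact pairs $(X_i,X_i')$ contain $(X,X')$ and eventually lie in any given pair of neighborhoods of it. By the direct limit property, the rank of $H^q(X_i,X_i')\to H^q(X,X')$ tends to $\dim H^q(X,X')$. Thus, if $K_i\supset K$ and $K_i'\supset K'$ converge to $K$ and $K'$, Fatou's lemma gives

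$$\beta_q(K,K';E)\le\liminf_i\beta_q(K_i,K_i';E).$$

Also, $\rho(K+\varepsilon M,K;E)$ increases to $\beta(K;E)$ as $\varepsilon\downarrow0$.

**Remark 4.2.** All our integrands are Borel functions of $x$ and of the other parameters. Indeed, let $X^{(i)}$ be the union of the closed dyadic cubes of side $2^{-i}$ that meet $X$. For $X\supset Y$, the rank of $H^q(X)\to H^q(Y)$ equals

$$\sup_i\inf_{j\ge i}\operatorname{rank}\big(H^q(X^{(i)})\to H^q(Y^{(j)})\big),$$

and the same holds for pairs. The condition that $A_x(K+E)$ meets a given cube is closed in $(x,K,E)$.

**Remark 4.3.** For vectors $x,v_1,\dots,v_m$, a closed convex set $K$, and a closed set $J\subset\mathbb R^m$, put

$$X(J)=\Big\{(a,y)\in A\times J:\ a\in A_x\Big(K+\sum y_iv_i\Big)\Big\}.$$

If $J$ is convex, the projection of $X(J)$ onto $A_x(K+\{\sum y_iv_i:y\in J\})$ has convex fibers. If, in addition, $X(J)$ is compact, this projection induces an isomorphism in cohomology.

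**Lemma 4.1.** *Let $U_s\to V_s\to W_s$ be exact sequences of vector spaces, with compatible restriction maps from larger values of $s$ to smaller ones. If $a<s<a'$, then*

$$\operatorname{rank}(V_{a'}\to V_a)\le\operatorname{rank}(W_{a'}\to W_s)+\operatorname{rank}(U_s\to U_a).$$

*Proof.* The codimension of the kernel of $V_{a'}\to W_s$ is at most the first term on the right. The image of this kernel in $V_s$ lies in the image of $U_s$. So the dimension of its image in $V_a$ is at most the second term. $\square$

Let $\Lambda=N^{-1}\mathbb Z^n$, and let $L$ be the complex algebra with basis $e^y$, $y\in\Lambda$, and multiplication $e^ye^z=e^{y+z}$. For $S\subset\mathbb R^n$, let $L(S)$ be the span of the $e^y$ with $y\in\Lambda\cap S$. Consider an $n$-dimensional polytope $P$ such that the relative interior of each nonempty face $G$ contains a point $y_G\in\Lambda$. We put

$$f_i=\sum_{\dim G=i-1}e^{y_G}\in L(P),\qquad i=1,\dots,n+1.$$

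**Lemma 4.2.** *Let $m\in\{n,n+1\}$ and $Q=L/(f_1,\dots,f_m)$. For every convex compact set $Y$, the augmented Koszul complex of $f_1,\dots,f_m$,*

$$0\to L(Y)\to L(Y+P)^{\binom m1}\to L(Y+2P)^{\binom m2}\to\dots\to L(Y+mP)\to Q\to0,\tag{4.3}$$

*is exact. If $m=n+1$, then $Q=0$. If $m=n$, then $\dim Q=N^nn!\operatorname{vol}P$.*

*Proof.* Enlarging $Y$ slightly does not change (4.3), so we may assume that $Y$ is a polytope with rational vertices. For a finer lattice, the complex of the same $f_i$ splits according to the cosets of $\Lambda$, and (4.3) is one of its summands. So we may assume that the vertices of $Y$ lie in $\Lambda$.

Let $T$ be the complete toric variety of the normal fan of $Y+P$. We use the following facts from [10, Secs. 3.1, 3.4, 3.5]. The polytopes $Y$ and $P$ define line bundles $\mathcal L_Y$ and $\mathcal L_P$, trivialized over the dense torus. For $j\ge0$, the bundle $\mathcal L_Y\otimes\mathcal L_P^j$ has space of sections $L(Y+jP)$ and no higher cohomology. To every orbit outside the dense torus there corresponds a proper face $G$ of $P$. A section $e^y$ of $\mathcal L_P$ vanishes identically on this orbit if $y\notin G$, and vanishes nowhere on it if $y\in G$.

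On such an orbit $f_{\dim G+1}$ coincides with $e^{y_G}$. Hence the common zero scheme of $f_1,\dots,f_m$ lies in the dense torus and equals $\operatorname{Spec}Q$. Being complete and affine, it is finite. If $m=n+1$, it is empty, since $f_{n+1}$ is a monomial. If $m=n$, then $f_1,\dots,f_n$ is a regular sequence at each of its points, since the torus is smooth of dimension $n$.

In both cases the Koszul complex with terms $(\mathcal L_Y\otimes\mathcal L_P^j)^{\oplus\binom mj}$ resolves the structure sheaf of the zero scheme. None of these sheaves has higher cohomology. So the sequence of global sections, which is (4.3), is exact.

For $m=n$, take $Y=\{w\}$ and integrate the alternating sum of dimensions in (4.3) over $w\in[0,1/N)^n$. We obtain

$$N^{-n}\dim Q=\sum_j(-1)^{n-j}\binom nj\operatorname{vol}(jP)=n!\operatorname{vol}P.\qquad\square$$

## 5. Proof of Theorem 3.1

In this section $\gamma_q(K)$ denotes either $\beta_q(K)$ or, for a fixed $\delta>0$, the quantity $\beta_q(K+\delta M,K)$. We put $\gamma=\sum\gamma_q$ and

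$$\Delta_D^n\varphi(K)=\sum_{j=0}^n(-1)^{n-j}\binom nj\varphi(K+jD).$$

**Lemma 5.1.** *Let $K$ and $D$ be convex compact sets, $\operatorname{int}D\neq\emptyset$. Then*

$$\gamma_q(K)\le\sum_{j=1}^{n+1}\binom{n+1}j\gamma_{q+j-1}(K+jD),\tag{5.1}$$

$$\gamma(K+(n+1)D)\le\liminf_{\varepsilon\downarrow0}\sum_{j=0}^n\binom{n+1}j\gamma(K+jD+\varepsilon M).\tag{5.2}$$

*If $b(A)$ and $\beta(K+jD)$, $0\le j\le n$, are finite, then*

$$\big|\Delta_D^n\varphi(K)-n!\,\chi(A)\operatorname{vol}D\big|\le\liminf_{\varepsilon\downarrow0}\sum_{j=0}^n\binom nj\beta(K+jD+\varepsilon M,K+jD).\tag{5.3}$$

*Proof.* Fix $\varepsilon>0$ and $m\in\{n,n+1\}$. Choose an $n$-dimensional rational polytope $P$ with $P\subset D\subset P+(\varepsilon/m)M$. Choose $N$ so that Lemma 4.2 applies to $P$. For $w\in[0,1/N)^n$, consider the sheaf

$$\mathcal F(K)=\bigoplus_{y\in\Lambda}\mathbb C_{A_{w+y}(K)}$$

on $A$. The integral of $\dim H^q(A,\mathcal F(K))$ over $w$ is $\beta_q(K)$. The same applies to ranks of restriction maps.

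The stalk of $\mathcal F(K)$ at $a$ is dual to $L(a-w+K)$. If $z\in\Lambda$ and $K+z\subset K_1$, then multiplication by $e^z$ is dual to a morphism $\mathcal F(K_1)\to\mathcal F(K)$, given by restriction from $A_{w+y+z}(K_1)$ to $A_{w+y}(K)$. Since $P\subset D$, dualizing the Koszul differentials gives a complex of sheaves

$$\mathcal G(K,D):\quad0\to Q^*\otimes\mathbb C_A\to\mathcal F(K+mD)\to\dots\to\mathcal F(K+D)^{\binom m1}\to\mathcal F(K)\to0.$$

We place $\mathcal F(K)$ in degree zero. By Lemma 4.2, this complex is exact when $D=P$. The inclusions

$$K+jD\subset K+\varepsilon M+jP\subset K+\varepsilon M+jD,\qquad0\le j\le m,$$

show that the restriction

$$\mathcal G(K+\varepsilon M,D)\to\mathcal G(K,D)\tag{5.4}$$

factors through the exact complex $\mathcal G(K+\varepsilon M,P)$. Therefore (5.4) is zero on hypercohomology $\mathbb H^*$. Recall also that $\dim\mathbb H^q(\mathcal G)\le\sum_i\dim H^{q-i}(A,\mathcal G^i)$ for any bounded complex $\mathcal G$.

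(1) Let $m=n+1$, so that $Q=0$, and let $\gamma=\beta$. Consider a class in $H^q(A,\mathcal F(K))$ that extends to $\mathcal F(K+\varepsilon M)$. Its image in $\mathbb H^q(\mathcal G(K,D))$ is zero. Hence it comes from $\mathbb H^{q-1}(\mathcal G(K,D)/\mathcal F(K))$. Integrating over $w$, we find that $\rho_q(K+\varepsilon M,K)$ is at most the right-hand side of (5.1). Now (5.1) follows from Remark 4.1.

Next, let $\mathcal G'\subset\mathcal G(K+\varepsilon M,D)$ be the subcomplex obtained by deleting the term $\mathcal F(K+\varepsilon M+mD)$. If a cohomology class of this term is annihilated by the connecting map to $\mathbb H^*(\mathcal G')$, then it lifts to the whole complex. Its restriction to $\mathcal F(K+mD)$ is therefore zero. Thus

$$\rho(K+mD+\varepsilon M,K+mD)\le\sum_{j=0}^n\binom mj\beta(K+jD+\varepsilon M),$$

and Remark 4.1 gives (5.2).

For the second meaning of $\gamma$, replace $\mathcal F(K)$ throughout by the kernel of the surjection $\mathcal F(K+\delta M)\to\mathcal F(K)$. This kernel computes the required relative cohomology. The kernel of a surjection of exact complexes is exact, so the same argument applies.

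(2) Let $m=n$. The morphism (5.4) is surjective and is zero on hypercohomology. Hence $\mathbb H^*(\mathcal G(K,D))$ embeds, with a shift of degree, into the hypercohomology of the kernel of (5.4). The integral over $w$ of the dimension of the latter is at most the sum on the right of (5.3). On the other hand, by Lemma 4.2, the integral of the Euler characteristic of $\mathbb H^*(\mathcal G(K,D))$ equals

$$(-1)^n\big(\Delta_D^n\varphi(K)-n!\,\chi(A)\operatorname{vol}P\big).$$

Since $\operatorname{vol}P\to\operatorname{vol}D$ as $\varepsilon\to0$, we get (5.3). $\square$

**Lemma 5.2.** *For $0\le t_0<t_1$ and $R>0$ there is a constant $c=c(n,t_0,t_1,R)$ such that every summand $C$ of $RM$ satisfies*

$$\gamma(C)\le c\int_{t_0}^{t_1}\gamma(tM)\,dt.$$

*Proof.* Denote the integral by $I$, and put $\ell=(t_1-t_0)/(n+1)$. For $T\in[t_1,t_1+\ell/4]$ and $h\in[\ell/2,\ell]$, apply (5.2) with $D=hM$ and $K=(T-(n+1)h)M$. For small $\varepsilon$, the radii $T-ih+\varepsilon$, $1\le i\le n+1$, that occur on the right lie in $[t_0,t_1]$. Integration over $h$ and Fatou's lemma give $\gamma(TM)\le2^{n+2}I/\ell$. We can now enlarge the interval to $[t_0,t_1+\ell/4]$ and repeat. It follows that $\gamma(TM)\le c(T)I$ for every $T\ge t_1$.

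We prove the estimate for $\gamma_q$ by descending induction on $q$, for all $R\ge t_1$ at once. For $q>n$ we have $\gamma_q=0$. Let $C+C'=RM$, and apply (5.1) with $K=C$ and $D=C'+M$. The term with $j=1$ has already been estimated, since $C+D=(R+1)M$. For $j\ge2$, the set $C+jD$ is a summand of $j(R+1)M$ and occurs in degree $q+j-1>q$. So the induction hypothesis applies to it. $\square$

*Proof of Theorem 3.1.* Let $\beta(tM)$ be integrable on $(t_0,t_2)$, and fix $t_1\in(t_0,t_2)$. By Lemma 5.2, $\beta$ is bounded on the summands of each $RM$. For large $R$ we have $A_x(RM)=A$ on a set of $x$ of positive measure. Hence $b(A)<\infty$.

By (4.1), Remark 4.1, and monotone convergence,

$$\int_{t_0}^{t_1}\beta((t+\delta)M,tM)\,dt=\int_{t_0}^{t_1}\big[\beta((t+\delta)M)+\beta(tM)-2\rho((t+\delta)M,tM)\big]dt\to0$$

as $\delta\downarrow0$. The constant in Lemma 5.2 does not depend on $\delta$. Therefore

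$$\eta_R(\delta):=\sup\{\beta(C+\delta M,C):C\text{ is a summand of }RM\}\to0.\tag{5.5}$$

Let $C$ and $\tilde C$ be summands of $RM$ with $C\subset\tilde C+\delta M$ and $\tilde C\subset C+\delta M$. By (4.2),

$$\beta_q(C)\le\beta_q(\tilde C+\delta M)+\eta_R(2\delta)\le\beta_q(\tilde C)+\eta_R(\delta)+\eta_R(2\delta).$$

By symmetry, this proves assertion (1).

From (5.3) and (5.5) we get $\Delta_D^n\varphi(K)=n!\,\chi(A)\operatorname{vol}D$ for $K,D\in\mathcal S(M)$ with $\operatorname{int}D\ne\emptyset$. By continuity, the last restriction can be dropped. Since $\Delta_D^n\operatorname{vol}(K)=n!\operatorname{vol}D$, the continuous function in assertion (2) has zero $n$th differences with every step $h\in[0,\infty)^l$. So it satisfies $\langle h,\nabla\rangle^n=0$ in the sense of distributions for all such $h$. Hence all its derivatives of order $n$ vanish, which proves assertion (2). $\square$

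*Proof of Corollary 3.1.* Let $a$ be nearest to $x$, with $0<d=\mu_M(x-a)<1$, and let $z=(x-a)/d$. The set $a+z-\operatorname{int}M$ misses $A$. By strict convexity, it contains $(x-dM)\setminus\{a\}$. Thus every $x\in A+\operatorname{int}M$ has a unique nearest point $\xi(x)$, and $\xi$ is continuous by compactness.

Let $t<1$, $a\in A_x(tM)$, and $y=a+s(x-a)$ with $0\le s\le1$. Then

$$\mu_M(x-\xi(y))\le\mu_M(x-y)+\mu_M(y-a)=\mu_M(x-a)\le t.$$

So $(a,s)\mapsto\xi(y)$ contracts $A_x(tM)$ within itself. Hence $\beta(tM)=\varphi(tM)=\operatorname{vol}(A+tM)$ for $t<1$, and Theorem 3.1 applies. $\square$

## 6. Proof of Theorem 2.1

Let $v_1,\dots,v_m\in\mathbb R^n$ and $I\subset\{1,\dots,m\}$. By $E_I$ we denote the span of the $v_i$, $i\in I$. By $|v_I|_E$ we denote the $|I|$-dimensional volume of the parallelepiped spanned by their projections onto $E^\perp$. We omit $E$ if it is zero, and we put $|v_\emptyset|_E=1$ and $0\cdot\infty=0$.

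**Lemma 6.1.** *If $Z=\sum_i[0,v_i]$, then*

$$\beta(K+Z,K'+Z;E)\le\sum_I|v_I|_E\,\beta(K,K';E+E_I).$$

*If the right-hand side is finite, then the same relation holds for $\varphi$ with equality.*

*Proof.* By induction it suffices to consider one vector $v\notin E$. Form the sets $X(J)$ and $X'(J)$ of Remark 4.3 for $K+E$ and $K'+E$. They are compact. Cover $\mathbb R$ by the union of the segments $[j,j+1]$ with even $j$ and the union of those with odd $j$. Let $b[J]$ be the dimension of $H^*(X(J),X'(J))$. The Mayer–Vietoris sequence gives

$$\sum_{j\in\mathbb Z}b\big[[j,j+1]\big]\le\sum_{j\in\mathbb Z}b[\{j\}]+b[\mathbb R].$$

If the right-hand side is finite, it also gives equality for the Euler characteristics. Now apply Remark 4.3 and integrate over $x\in(E+\mathbb Rv)^\perp+[0,1)\bar v$, where $\bar v$ is the projection of $v$ onto $E^\perp$. $\square$

Up to translation, a zonoid $Z$ has support function $\frac12\int|\langle\cdot,u\rangle|\,d\mu(u)$, where $\mu$ is a finite measure on the unit sphere [18, Sec. 3.5]. For a function $\psi$ of a linear subspace, put

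$$[\psi]_k=\frac1{k!}\int|u_1\wedge\dots\wedge u_k|\,\psi(\operatorname{span}(u_1,\dots,u_k))\,d\mu^k,\qquad[\psi]=\sum_{k=0}^n[\psi]_k.$$

Let $u_1,u_2,\dots$ be independent random vectors with distribution $\mu/|\mu|$, where $|\mu|$ is the total mass. Put $v_i=|\mu|u_i/m$ and $Z_m=\sum_{i\le m}[-v_i/2,v_i/2]$. The strong law for $U$-statistics states that the average of an integrable symmetric kernel over all $k$-element subsamples converges almost surely to its mean [19, Sec. 5.4]. Hence, if $[|\psi|]_k<\infty$, then almost surely

$$Z_m\to Z,\qquad\sum_{|I|=k}|v_I|\,\psi(E_I)\to[\psi]_k.\tag{6.1}$$

**Lemma 6.2.** *Let $\operatorname{int}Z\ne\emptyset$ and $[\beta(0;\cdot)]<\infty$. Then*

$$\beta(Z)\le[\beta(0;\cdot)],\qquad\varphi(Z)=[\varphi(0;\cdot)].$$

*Proof.* Choose $\lambda_m\to1$ so that $K_m=\lambda_mZ_m\supset Z$ for large $m$. Lemma 6.1, the strong law, and Remark 4.1 give, for $t>0$,

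$$\beta(K+tZ,K'+tZ;E)\le\sum_k\frac{t^k}{k!}\int|u_{\{1,\dots,k\}}|_E\;\beta(K,K';E+\operatorname{span}(u_1,\dots,u_k))\,d\mu^k.\tag{6.2}$$

This includes the first assertion. By Lemma 6.1 and (6.1), $\varphi(K_m)\to[\varphi(0;\cdot)]$. It remains to show that $\beta_q(K_m)\to\beta_q(Z)$ for every $q$.

Integrating (6.2) over $E$ and using the binomial formula, we obtain

$$[\beta(\varepsilon Z;\cdot)]\le\sum_k(1+\varepsilon)^k[\beta(0;\cdot)]_k.$$

By Remark 4.1, $[\rho(\varepsilon Z,0;\cdot)]\to[\beta(0;\cdot)]$ as $\varepsilon\downarrow0$. So (4.1) implies that

$$\eta(\varepsilon):=[\beta(\varepsilon Z,0;\cdot)]\to0.$$

By (6.2), $\beta((1+\varepsilon)Z,Z)\le\eta(\varepsilon)$. By Lemma 6.1 and (6.1), almost surely

$$\limsup_m\beta(K_m+\varepsilon Z,K_m)\le\eta(\varepsilon)$$

for all rational $\varepsilon>0$. For large $m$ we have $K_m\subset(1+\varepsilon)Z\subset K_m+\varepsilon Z$. Applying (4.2) twice, we get

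$$\limsup_m\beta_q(K_m)\le\beta_q((1+\varepsilon)Z)+\eta(\varepsilon)\le\beta_q(Z)+2\eta(\varepsilon).$$

Let $\varepsilon\to0$. The opposite inequality for the lower limit is contained in Remark 4.1. $\square$

The next two lemmas serve to prove the implication (1)$\Rightarrow$(2).

**Lemma 6.3.** *Let condition (1) of Theorem 2.1 hold. There is a constant $c$ such that, for every closed set $S$ and every $\varepsilon\in(0,1]$,*

$$\operatorname{rank}\big(H^*(A\cap(S+\mathfrak B_\varepsilon))\to H^*(A\cap S)\big)\le c\,\varepsilon^{-n}.$$

*Proof.* Cover $\mathbb R^n$ by the balls of radius $\varepsilon/2$ centered at the points of $w+(\varepsilon/\sqrt n)\mathbb Z^n$. Let $U$ be the union of those that meet $A\cap S$. The restriction map factors through $H^*(A\cap U)$. By the Mayer–Vietoris sequence,

$$b(A\cap U)\le\sum_Jb(A\cap B_J),$$

where $J$ runs over all nonempty finite families of balls of the cover and $B_J$ is the intersection of $J$.

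Up to lattice translations, the number of $J$ with $B_J\neq\emptyset$ depends only on $n$. A nonempty intersection of translates of a Euclidean ball is a summand of this ball [1]. By Theorem 3.1(1), the mean value of the sum over $w$ is therefore at most $c\,\varepsilon^{-n}$. $\square$

In the rest of this section, $\mu$ is the rotation-invariant measure for which $Z=\mathfrak B_1$. For $0<\varepsilon\le1$ and $0\le k\le n$, put

$$r_k(\varepsilon)=\sup_{0\le s\le1-\varepsilon}[\rho(\mathfrak B_{s+\varepsilon},\mathfrak B_s;\cdot)]_k.$$

**Lemma 6.4.** *Let condition (1) of Theorem 2.1 hold. For every $t>0$ there is a constant $c(t)$ such that*

$$t^kr_k((n+2)\varepsilon)\le c(t)+\sum_{0\le j\le n,\ j\ne k}t^jr_j(\varepsilon)$$

*for all $0\le k\le n$ and $0<\varepsilon\le1/(n+2)$.*

*Proof.* Fix a segment $[s,s+(n+2)\varepsilon]\subset[0,1]$ and an integer $N\ge2$. Let $v_1,\dots,v_m$, $m>n$, be vectors any $n$ of which are independent. Put $Y_I=\sum_{i\in I}[0,v_i]$ and $Y=Y_{\{1,\dots,m\}}$.

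On $[0,N]$ there is an exact sequence

$$0\to\mathbb C_{[0,N]}\to\bigoplus_{i=0}^{N-1}\mathbb C_{[i,i+1]}\to\bigoplus_{i=1}^{N-1}\mathbb C_{\{i\}}\to0.$$

Let $\mathcal T$ be the external tensor product of $m$ copies of the middle term. It is the direct sum of the constant sheaves on the $N^m$ unit cubes of $[0,N]^m$. The sequence induces a filtration of $\mathcal T$ with quotients $\mathcal T_0,\dots,\mathcal T_m$. Here $\mathcal T_j$ is the direct sum of the constant sheaves on the sets

$$[0,N]^I\times\{y\},\qquad|I|=j,\quad y\in\{1,\dots,N-1\}^{m-j}.$$

Pull these sheaves back to the spaces $X([0,N]^m)$ of Remark 4.3 with $K=\mathfrak B_a$. These spaces increase with $a$. By the *rank of a sheaf over a segment* $[a,a']$ we mean the rank of the restriction map on its total cohomology from $a'$ to $a$.

Apply Lemma 4.1 repeatedly to the long exact sequences of the filtration. It bounds the rank of $\mathcal T_k$ over $[s,s+(n+2)\varepsilon]$ by the sum of the ranks of $\mathcal T$ and of the $\mathcal T_j$, $j\ne k$, each over its own segment of a partition. We assign segments of length $\varepsilon$ to $\mathcal T$ and to the $\mathcal T_j$ with $j\le n$. The remaining segment of length $\varepsilon$ is divided equally among the $\mathcal T_j$ with $j>n$. The partition does not depend on $x$ or $N$.

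Integrate this inequality over $x$, divide by $N^m$, and use Remark 4.3. The sheaf $\mathcal T$ contributes $\rho(Y+\mathfrak B_{a'},Y+\mathfrak B_a)$, and $\mathcal T_j$ contributes

$$N^{-m}(N-1)^{m-j}\sum_{|I|=j}\rho(NY_I+\mathfrak B_{a'},NY_I+\mathfrak B_a),\tag{6.3}$$

where $[a,a']$ is the corresponding segment.

Let $N\to\infty$. By Lemma 6.3, the integrands in (6.3) are bounded independently of $x$ and $N$. For $j>n$, (6.3) is therefore $O(N^{n-j})$. Let $j\le n$. If the orthogonal projection of $x-A$ onto $E_I$ lies in $NY_I$, then $A_x(NY_I+\mathfrak B_a)=A_x(E_I+\mathfrak B_a)$ for all $a$. The other points $x$ with nonzero integrand have measure $O(N^{j-1})$. Hence (6.3) tends to

$$\sum_{|I|=j}|v_I|\,\rho(\mathfrak B_{a'},\mathfrak B_a;E_I).$$

Finally, choose the $v_i$ as in (6.1) for the measure $t\mu$, and let $m\to\infty$. The last sum tends to $t^j[\rho(\mathfrak B_{a'},\mathfrak B_a;\cdot)]_j$. A translate of $Y$ tends to $\mathfrak B_t$. So for large $m$ the contribution of $\mathcal T$ is at most $c(t)=\sup_{\tau\le t+1}\beta(\mathfrak B_\tau)$, which is finite by Theorem 3.1. It remains to take the supremum over $s$. $\square$

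*Proof of Theorem 2.1.* By rotation invariance, there are constants $d_k>0$, independent of $A$, such that

$$[\beta(0;\cdot)]_k=d_kW_{n-k}(A),\qquad[\varphi(0;\cdot)]_k=d_kV_{n-k}(A),$$

the second equality holding when $W_{n-k}(A)<\infty$. Apply Lemma 6.2 to the measure $t\mu$. For convex $A$, comparison with the classical Steiner formula gives $d_k=\kappa_k$. For any $A$ satisfying condition (2), we then obtain (2.1), (2.2), and hence condition (1).

Conversely, let condition (1) hold. Put

$$\lambda=2n(n+2)^n,\qquad r(\varepsilon)=\max_k\lambda^{-k(n-k)}r_k(\varepsilon).$$

For each $k$, apply Lemma 6.4 with $t=\lambda^{2k-n}$. Since

$$j(n-j)-k(n-k)+(2k-n)(j-k)=-(j-k)^2,$$

we obtain

$$r((n+2)\varepsilon)\le c_1+\frac n\lambda\,r(\varepsilon),$$

with $c_1$ independent of $\varepsilon$. By Lemma 6.3, $r(\varepsilon)\le c_2\varepsilon^{-n}$. After $i$ iterations, these two estimates give

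$$r(\varepsilon)\le2c_1+2^{-i}c_2\varepsilon^{-n}.$$

So $r(\varepsilon)\le2c_1$ for all $\varepsilon\in(0,1]$. By Remark 4.1, $[\rho(\mathfrak B_\varepsilon,0;\cdot)]_k$ increases to $\kappa_kW_{n-k}(A)$ as $\varepsilon\downarrow0$. Hence condition (2) holds. $\square$

## 7. Proof of Theorem 2.2

(1) Let $C$ be a zonoid with nonempty interior. For the zonoids $\vartheta C$, the mean value of $[\beta(0;\cdot)]_k$ over $\vartheta\in O(n)$ is $d_k(C)W_{n-k}(A)$, where $d_k(C)$ is finite and independent of $A$. So Lemma 6.2 applies for almost all $\vartheta$. It gives the required integrability and shows that the left-hand side of (2.3) equals $\sum_kd_k(C)V_{n-k}(A)$. For convex $A$, formula (2.3) is classical [18, Sec. 4.4]. Taking for $A$ balls of all radii, we identify the constants $d_k(C)$. This proves (2.3) for zonoids.

(2) For $C\in\mathcal S(\mathfrak B_1)$, integrability follows from Theorem 3.1(1). Denote by $\Psi(C)$ the difference of the two sides of (2.3). By Theorem 3.1, $\Psi$ is continuous on the summands of each ball and is polynomial of degree at most $n$ with respect to Minkowski combinations. Also, $\Psi(-C)=\Psi(C)$.

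We identify convex sets with their support functions on the unit sphere. As for mixed volumes, polarization gives

$$\Psi(g)=\sum_{k=0}^n\Psi_k(g,\dots,g),$$

where $\Psi_k$ is a symmetric $k$-linear form on the linear span of $\mathcal S(\mathfrak B_1)$. This span contains every $C^\infty$ function $g$. Indeed, for large $R$ both $R+g$ and $R-g$ are support functions, and their sum is that of a ball.

Every even $C^\infty$ function $g$ has the form $\int|\langle\cdot,u\rangle|f(u)\,du$ with $f$ continuous [18, Sec. 3.5]. So $R+g$ is the support function of a zonoid for large $R$. By part (1), all the forms $\Psi_k$ vanish on even smooth functions. In particular, $\Psi_0=0$.

(3) We claim that, for smooth functions $g_1,\dots,g_k$ with $k\ge2$,

$$\Psi_k(g_1,g_2,\dots,g_k)=0\quad\text{if }\operatorname{supp}g_1\cap\operatorname{supp}g_2=\emptyset.\tag{7.1}$$

Writing $g_1$ and $g_2$ as differences of functions with slightly larger supports, we may assume that they are nonnegative. Let $h=\tau+sg$, where $g$ is any smooth function, $\tau$ is close to $1$, and $s$ is small. For small $s_1,s_2\ge0$, the functions

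$$h,\qquad h+s_1g_1,\qquad h+s_2g_2,\qquad h+s_1g_1+s_2g_2$$

are the support functions of sets $K_0,K_1,K_2,K_3\in\mathcal S(\mathfrak B_1)$. Clearly, $K_1\cap K_2=K_0$.

For $x\in K_3$, the set of unit vectors $u$ with $\langle x,u\rangle>h(u)$ is spherically convex, and hence connected. It is covered by the disjoint open sets $\{g_1>0\}$ and $\{g_2>0\}$, so it lies in one of them. Thus $x\in K_1\cup K_2$, and $K_3=K_1\cup K_2$.

By the Mayer–Vietoris sequence and the additivity of intrinsic volumes,

$$\Psi(K_3)+\Psi(K_0)=\Psi(K_1)+\Psi(K_2).$$

This is a polynomial identity in $\tau,s,s_1,s_2$. The coefficient of $s_1s_2s^{k-2}$ gives $\Psi_k(g_1,g_2,g,\dots,g)=0$, and (7.1) follows by polarization.

(4) Let us show that $\Psi_k$, $k\ge1$, vanishes on all smooth functions. By a fine partition of unity and (7.1), it suffices to consider functions $g_1,\dots,g_k$ supported in a closed set $U$ with $U\cap(-U)=\emptyset$. Put $\check g(u)=g(-u)$. By part (2), (7.1), and the evenness of $\Psi$,

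$$0=\Psi_k(g_1+\check g_1,\dots,g_k+\check g_k)=\Psi_k(g_1,\dots,g_k)+\Psi_k(\check g_1,\dots,\check g_k)=2\Psi_k(g_1,\dots,g_k).$$

Finally, let $C+C'=\mathfrak B_R$. Average the support functions of $\vartheta C$ and $\vartheta C'$ with smooth probability densities on $O(n)$ that concentrate at the identity. This gives summands of $\mathfrak B_R$ that have smooth support functions and converge to $C$. By continuity, $\Psi(C)=0$. $\square$
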